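\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Rr}{\mathcal{R}_T(r)}
\newcommand{\Rg}{\mathcal{R}_T(g)}
\newcommand{\tO}{\tilde{\mathcal{O}}}

\title{Safety under Stochastic Thresholds:\\ A Short Analysis of SPOT via Counting and Mixing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the $\tO(\sqrt T)$ reward regret and constraint violation guarantees for SPOT, the algorithm of Zuo and He for constrained Markov decision processes (CMDPs) with stochastic thresholds. The pigeonhole principle controls the threshold estimator, a single mixture of policies replaces strong duality, and one inequality covers pessimistic and optimistic thresholds together. The original statements need three corrections: the dual box must be enlarged, and two factors in the bounds must be amended. We show by counterexamples that none of the three can be omitted. In all other respects our bounds match or improve the original ones, and they use one assumption fewer.
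\end{abstract}

\section{Introduction}

In a constrained Markov decision process (CMDP), an agent collects reward while keeping several other expected returns above given thresholds \cite{altman}. Zuo and He \cite{zuohe} consider thresholds that the agent sees only through noisy signals. Their algorithm, Stochastic Pessimistic-Optimistic Thresholding (SPOT), feeds a confidence bound for each threshold into the primal-dual method of Efroni et al.\ \cite{efroni}.

Their main result \cite[Theorems 2 and 3]{zuohe} reads as follows, in the notation of Sections \ref{sec:prelim} and \ref{sec:setting}. Put $G=\sqrt{S\mathcal NH^4T}+(\sqrt{\mathcal N}+H)H^2SA$. With high probability, pessimistic thresholds give
\begin{equation}\label{eq:printed-pes}
\begin{aligned}
\Rr&\lesssim G+(1+m\rho)H^2\sqrt T+m\rho H\sqrt{SAT/\gamma},\\
\Rg&\lesssim G/\rho+mH^2\sqrt{SAT/\gamma},
\end{aligned}
\end{equation}
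and optimistic thresholds give
\begin{equation}\label{eq:printed-opt}
\begin{aligned}
\Rr&\lesssim G+(1+m\rho')H^2\sqrt T,\\
\Rg&\lesssim (1+1/\rho')\sqrt m\,G+mH^2\sqrt T+H\sqrt{mSAT/\gamma}+\sqrt m\,SAH.
\end{aligned}
\end{equation}
The two proofs combine Lagrangian duality, a probabilistic study of visit counts in a moving window, and a chain of lemmas imported from \cite{efroni}. We ask:
\begin{quote}
\centering\textit{How much of this machinery do the guarantees of SPOT need?}
\end{quote}
Hoeffding-type inequalities and telescoping sums turn out to suffice. Our \textbf{contributions} are the following.

\begin{itemize}[leftmargin=12pt]
\item \textbf{Counting and mixing in place of window martingales and duality.} SPOT reads each threshold at the most visited state-action pair, so its confidence width is small on \emph{every} trajectory (Lemma \ref{lem:window}). This replaces the martingale and window-summation lemmas of \cite{zuohe}. Mixing the played policies with the Slater policy (Lemma \ref{lem:mix}) replaces both strong duality lemmas, the bound on the optimal multiplier, and the lemma that extracts violation from it.

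\item \textbf{One complete proof for both theorems.} All four bounds follow from inequality \eqref{eq:master}. We import no lemma from \cite{zuohe} or \cite{efroni}, and use neither Bernstein's inequality nor concentration of visit counts. The second feasibility assumption of \cite{zuohe} disappears, as do the terms independent of $T$ and the factors $\sqrt m$ in \eqref{eq:printed-opt}.

\item \textbf{Three necessary corrections.} Bounds \eqref{eq:printed-pes} and \eqref{eq:printed-opt} are false as printed. We prove them with the following changes.
\begin{enumerate}[label=(C\arabic*)]
\item For the violation bounds, the multipliers range over $[0,2\rho]$ instead of $[0,\rho]$.
\item In $G$, the product $S\mathcal N$ becomes $SAK$, where $K$ is the support size used in the exploration bonus. The bonus of \cite{zuohe} has $K=S$; one may take $K=\mathcal N$ when $\mathcal N$ is known.
\item In \eqref{eq:printed-pes}, $G/\rho$ becomes $(1+1/\rho)G$, the form already present in \eqref{eq:printed-opt}.
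\end{enumerate}
Appendix \ref{app:counter} shows that the result fails if any one change is left out. The proof of the upper bounds does not depend on that appendix.
\end{itemize}

\textbf{Related Works.} The only earlier analysis of SPOT that we know is \cite{zuohe}, which rests on the fixed-threshold analysis of \cite{efroni}. We keep their plan of adding a primal regret to a dual regret. Zuo, Wang and He \cite{flexdome} later treat stochastic thresholds with a different algorithm, which pools all threshold signals and has $\tO(T^{5/6})$ regret in a stronger metric.

Our tools are known. Running exponential weights \cite{freund} at each state goes back to Even-Dar et al.\ \cite{evendar}, and the dual estimate is Zinkevich's \cite{zinkevich}. The Bellman-residual identity comes from optimistic policy optimisation \cite{cai,shani}; see \cite{efroni,ding,brantley} for residual arguments in CMDPs. The union bound over sets of states is from \cite{weissman}, and the summation of bonuses from \cite{jaksch}. Ding et al.\ \cite{ding} already use a doubled dual radius. Moving towards a Slater point is classical for exact penalties \cite{zangwill}, and in CMDPs it is commonly applied to the optimal policy to price a tightened constraint \cite{bai,flexdome}. What we add is the deterministic treatment of the window, the reduction of the whole analysis to these elementary steps, and the counterexamples.

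\section{Preliminaries}\label{sec:prelim}

\paragraph{Constrained Markov decision process (CMDP)} There are $S$ states, $A\ge2$ actions, $m\ge1$ constraints, a horizon $H$ and a fixed initial state $s_1$. Step $h\in[H]$ has a transition kernel $p_h$, a mean reward $r_h(s,a)\in[0,1]$ and mean constraint utilities $g_{i,h}(s,a)\in[0,1]$ for $i\in[m]$. We write $g_{0,h}=r_h$. The index $j$ ranges over $\{0,\dots,m\}$ and the index $i$ over $[m]$. As in \cite{efroni}, $\mathcal N$ is the largest support size of a distribution $p_h(\cdot\mid s,a)$.

\paragraph{Value functions and objective} For a randomised Markov policy $\pi$, let $\E_\pi$ be the expectation over a fresh trajectory $(s_h,a_h)_h$ of $\pi$ in the true model, with all estimates held fixed. Put
\[
V_j^\pi=\E_\pi\sum_{h=1}^H g_{j,h}(s_h,a_h),\qquad V_g^\pi=(V_1^\pi,\dots,V_m^\pi).
\]
Given thresholds $\alpha\in[0,H]^m$, the policy $\pi$ is feasible if $V_g^\pi\ge\alpha$ coordinatewise. Let $\pi^\star$ maximise $V_0^\pi$ among feasible policies.

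\paragraph{Training process} The agent plays policies $\pi_1,\dots,\pi_T$ in $T\ge2$ episodes and visits $(s_h^t,a_h^t)$ at step $h$ of episode $t$. Its reward regret and constraint violation are
\[
\Rr=\sum_{t=1}^T\bigl(V_0^{\pi^\star}-V_0^{\pi_t}\bigr),\qquad
\Rg=\max_{i\in[m]}\sum_{t=1}^T\bigl(\alpha_i-V_i^{\pi_t}\bigr).
\]

\paragraph{Other notations} Fix $\delta\in(0,1)$, and set $\kappa=SAHT/\delta$ and $L=\ln(m\kappa)$. We write $(p_hv)(s,a)=\sum_{s'}p_h(s'\mid s,a)v(s')$. The symbols $\lesssim$ and $\tO$ hide constants and powers of $L$.

\section{Stochastic Thresholds: An Elementary Perspective}\label{sec:setting}

This section recalls the model and the algorithm of \cite{zuohe}, and proves the three lemmas that we need.

\subsection{The Stochastic Environment}

Each threshold is a sum $\alpha_i=\sum_h\alpha_{i,h}$ of unknown numbers in $[0,1]$. A visit to $(s,a)$ at step $h$ reveals the next state and $[0,1]$-valued signals with means $g_{j,h}(s,a)$ and $\alpha_{i,h}$, for all $j$ and $i$. Each visit produces a fresh draw, whose law depends only on $(h,s,a)$.

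\subsection{Estimators of Thresholds}

Fix $\gamma\in(0,1]$. The Growing Window available in episode $t$ consists of the last $w_t=\lfloor\gamma(t-1)\rfloor$ completed episodes. For each $h$, take a state-action pair visited most often at step $h$ in this window. Let $n_h^t$ be its number of visits there, and $\hat\alpha_{i,h}^t$ the average of the corresponding threshold signals (zero if $n_h^t=0$). SPOT uses the thresholds
\begin{equation}\label{eq:threshold}
\alpha_i^t=\sum_{h=1}^H\bigl(\hat\alpha_{i,h}^t+\sigma\zeta_h^t\bigr),\qquad
\zeta_h^t=\min\Bigl\{1,\sqrt{4L/\max\{1,n_h^t\}}\Bigr\},
\end{equation}
with $\sigma=1$ in the pessimistic variant and $\sigma=-1$ in the optimistic variant.

\begin{lemma}[Total width of the Growing Window]\label{lem:window}
On every trajectory,
\[
\zeta_h^t\le\sqrt{12SAL/(\gamma t)}\qquad\text{and}\qquad\sum_{t,h}\zeta_h^t\le Z:=7H\sqrt{SALT/\gamma}.
\]
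\end{lemma}
\begin{proof}
The $w_t$ visits are shared among $SA$ pairs, so $n_h^t\ge w_t/(SA)$. Since $\gamma t\le w_t+2\le3\max\{1,w_t\}$, we get $\max\{1,n_h^t\}\ge\gamma t/(3SA)$. Now use $\sum_{t\le T}t^{-1/2}\le2\sqrt T$.
\end{proof}

\subsection{Feasibility without Strong Duality}

\begin{assumption}[Slater condition]\label{asp}
Some policy $\pi^0$ and some $\xi>0$ satisfy $V_i^{\pi^0}\ge\alpha_i+\xi$ for all $i$. The Slater gap is $\rho=(V_0^{\pi^\star}-V_0^{\pi^0})/\xi$.
\end{assumption}

This is Assumption 1 of \cite{zuohe}, with $\xi$ the smallest of their margins. It implies that one unit of violation buys at most $\rho$ units of reward.

\begin{lemma}[Mixing]\label{lem:mix}
For any policies $\pi_1,\dots,\pi_T$ with $\Rg>0$, we have $\Rr\ge-\rho\,\Rg$.
\end{lemma}
\begin{proof}
Draw a policy at random, with weight $\xi$ on each $\pi_t$ and weight $\Rg$ on $\pi^0$. If this mixture visits $(s,a)$ at step $h$ with probability $q_h(s,a)$, then so does the Markov policy $\pi_h(a\mid s)\propto q_h(s,a)$, by induction on $h$. That policy is feasible, because for each $i$
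\[
\xi\sum_t\bigl(V_i^{\pi_t}-\alpha_i\bigr)+\Rg\bigl(V_i^{\pi^0}-\alpha_i\bigr)\ge-\xi\Rg+\Rg\xi=0.
\]
Its reward is therefore at most that of $\pi^\star$, which says $\xi\Rr+\Rg\rho\xi\ge0$.
\end{proof}

\subsection{The Primal-Dual Algorithm and Its Success Event}

Let $N_h^t(s,a)$ count the visits to $(s,a)$ at step $h$ before episode $t$. Let $\hat g_{j,h}^t$ and $\hat p_h^t$ be the empirical means over those visits, set to zero at unvisited pairs. For an integer $K\ge\mathcal N$ and any fixed constant $c\ge2$, the bonus is
\[
\phi_h^t(s,a)=\frac{b}{\sqrt{\max\{1,N_h^t(s,a)\}}},\qquad b=c\bigl(\sqrt L+H\sqrt{K+\ln\kappa}\bigr).
\]
Algorithm \ref{alg} is SPOT with its dual radius $B\ge0$ left as a parameter; \cite{zuohe} takes $K=S$ and $B=\rho$. The step sizes are those underlying the analysis there:
\[
\eta=\frac{\sqrt{2\ln A/T}}{M}\quad\text{with } M=H(1+mB),\qquad \beta=\frac{B}{H\sqrt{mT}}.
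\]
We abbreviate $\hat V_j^t=\hat V_{j,1}^t(s_1)$ and $\hat V_g^t=(\hat V_1^t,\dots,\hat V_m^t)$.

\begin{algorithm}[ht]
\caption{SPOT \cite{zuohe} with dual radius $B$}\label{alg}
\begin{algorithmic}[1]
\STATE Let $\pi_1$ be uniform and $\lambda_1=0$.
\FOR{$t=1,\dots,T$}
\STATE For each $j$, set $\hat V_{j,H+1}^t=0$ and, for $h=H,\dots,1$,
\[
\hat Q_{j,h}^t=\min\bigl\{\hat g_{j,h}^t+\phi_h^t+\hat p_h^t\hat V_{j,h+1}^t,\;H-h+1\bigr\},\qquad
\hat V_{j,h}^t(s)=\bigl\langle\pi_{t,h}(\cdot\mid s),\hat Q_{j,h}^t(s,\cdot)\bigr\rangle.
\]
\STATE Put $Q_h^t=\hat Q_{0,h}^t+\sum_i\lambda_{t,i}\hat Q_{i,h}^t$ and $\pi_{t+1,h}(a\mid s)\propto\pi_{t,h}(a\mid s)\exp\bigl(\eta Q_h^t(s,a)\bigr)$.
\STATE Let $\lambda_{t+1}$ be the Euclidean projection of $\lambda_t+\beta(\alpha^t-\hat V_g^t)$ onto $[0,B]^m$.
\STATE Play $\pi_t$ for one episode and record the observations.
\ENDFOR
\end{algorithmic}
\end{algorithm}

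All the probability in the proof is contained in the next lemma. Let $X_t=\sum_h\min\{H,2\phi_h^t(s_h^t,a_h^t)\}$, and let $\E_t$ denote expectation given the first $t-1$ episodes.

\begin{lemma}[Success event]\label{lem:success}
With probability at least $1-\delta$, the following hold for all indices, all state-action pairs and all $v\in[0,H-h]^S$:
\begin{align}
|\hat\alpha_{i,h}^t-\alpha_{i,h}|&\le\zeta_h^t,\label{eq:E1}\\
\bigl|(\hat g_{j,h}^t+\hat p_h^tv)-(g_{j,h}+p_hv)\bigr|&\le\phi_h^t,\label{eq:E2}\\
\textstyle\sum_t\E_tX_t&\le\textstyle\sum_tX_t+Hb\sqrt T.\label{eq:E3}
\end{align}
\end{lemma}
\begin{proof}
From any fixed episode onwards, the observations at successive visits to a fixed $(h,s,a)$ form an i.i.d.\ sequence, once padded with independent copies. By Hoeffding's inequality \cite{hoeffding}, an average of $n$ i.i.d.\ variables in $[0,1]$ is within $2\sqrt{x/n}$ of its mean except with probability $2e^{-8x}$. Apply this, for all $(h,s,a)$ and all $n\le T$, to
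\begin{itemize}[leftmargin=12pt,nosep]
\item the $m$ threshold signals, from each of the $T$ possible starts of a window, with $x=L$;
\item the $m+1$ reward and utility signals, with $x=L$;
\item the indicators of the at most $2^K$ subsets $U$ of the support of $p_h(\cdot\mid s,a)$, with $x=K+\ln\kappa$.
\end{itemize}
The three families fail with probability at most $2\kappa^{-6}$, $4\kappa^{-7}$ and $\kappa^{-7}$. They give \eqref{eq:E1} and \eqref{eq:E2}, because $|(\hat p-p)v|\le H\max_U|\hat p(U)-p(U)|$ and a threshold error never exceeds $1$. If there are no samples, then $\zeta_h^t=1$ or $\phi_h^t=b\ge H$ respectively, and the claim is trivial. Finally, $X_t\in[0,H^2]$, so by the Azuma--Hoeffding inequality \eqref{eq:E3} fails with probability at most $e^{-2b^2/H^2}\le\kappa^{-8}$. The total is at most $8\kappa^{-6}\le\delta$, as $\kappa\ge2/\delta$.
\end{proof}

\section{Theoretical Analysis}

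We prove the pessimistic theorem first. The first two steps of its proof hold for every $\sigma\in[-1,1]$, so the optimistic theorem will need only a substitution.

\subsection{Reward Regret and Constraint Violation under Pessimistic Thresholds}

\begin{theorem}[Pessimistic thresholds; corrected form of Theorem 2 of \cite{zuohe}]\label{thm:pes}
Under Assumption \ref{asp}, with probability at least $1-\delta$, Algorithm \ref{alg} with $\sigma=1$ satisfies
\begin{align*}
\Rr&\lesssim\sqrt{SAKH^4T}+(1+mB)H^2\sqrt T+mBH\sqrt{SAT/\gamma},\\
\Rg&\lesssim(1+1/B)\sqrt{SAKH^4T}+mH^2\sqrt T+mH\sqrt{SAT/\gamma}.
\end{align*}
The first bound holds for any radius $B$, and the second for any positive $B\ge2\rho$.
\end{theorem}

\begin{proof}
We work on the success event.

\medskip\noindent\textbf{Step 1: Decomposition.} Let $\lambda$ be $0$ or $Be_i$, where $e_i$ is a standard basis vector. Then
\begin{align*}
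\Rr+\sum_t\lambda^\top(\alpha-V_g^{\pi_t})
\le{}&\sum_t\Bigl[\hat V_0^t-V_0^{\pi_t}+\lambda^\top(\hat V_g^t-V_g^{\pi_t})\Bigr]\tag{I}\\
&+\sum_t\Bigl[V_0^{\pi^\star}-\hat V_0^t+\lambda_t^\top(V_g^{\pi^\star}-\hat V_g^t)\Bigr]\tag{II}\\
&+\sum_t(\lambda-\lambda_t)^\top(\alpha^t-\hat V_g^t)\tag{III}\\
&+\sum_t(\lambda_t-\lambda)^\top(\alpha^t-\alpha),\tag{IV}
\end{align*}
since the right side minus the left side equals $\sum_t\lambda_t^\top(V_g^{\pi^\star}-\alpha)\ge0$.

\medskip\noindent\textbf{Step 2: The four terms.} Consider the Bellman residual $\Delta_{j,h}^t=\hat Q_{j,h}^t-(g_{j,h}+p_h\hat V_{j,h+1}^t)$. The quantity in parentheses lies in $[0,H-h+1]$. By \eqref{eq:E2}, the first entry of the minimum defining $\hat Q_{j,h}^t$ exceeds it by an amount in $[0,2\phi_h^t]$. Hence
\[
0\le\Delta_{j,h}^t\le\min\{H,2\phi_h^t\}.
\]
Summing $g_{j,h}=\hat Q_{j,h}^t-p_h\hat V_{j,h+1}^t-\Delta_{j,h}^t$ along a trajectory of any policy $\pi$ and taking expectations gives
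\begin{equation}\label{eq:identity}
V_j^\pi-\hat V_j^t=\E_\pi\sum_h\Bigl[\hat Q_{j,h}^t(s_h,a_h)-\hat V_{j,h}^t(s_h)-\Delta_{j,h}^t(s_h,a_h)\Bigr].
\end{equation}

\emph{Term} (I). For $\pi=\pi_t$ the first two terms in \eqref{eq:identity} cancel in expectation, so $\hat V_j^t-V_j^{\pi_t}\le\E_tX_t$. A triple $(h,s,a)$ visited $n$ times contributes at most $2b\sum_{k=0}^{n-1}\max\{1,k\}^{-1/2}\le4b\sqrt n$ to $\sum_tX_t$. For each $h$ the counts sum to $T$, so Cauchy--Schwarz gives $\sum_tX_t\le4Hb\sqrt{SAT}$. By \eqref{eq:E3}, for every $j$,
\begin{equation}\label{eq:estimation}
\sum_t\bigl(\hat V_j^t-V_j^{\pi_t}\bigr)\le E:=5Hb\sqrt{SAT}\lesssim\sqrt{SAKH^4T}.
\end{equation}
Thus $\text{(I)}\le(1+\|\lambda\|_1)E$.

\emph{Term} (II). Let $Y_h^t(s,a)=Q_h^t(s,a)-\langle\pi_{t,h}(\cdot\mid s),Q_h^t(s,\cdot)\rangle$. Hoeffding's lemma states that $\ln\E e^{\eta W}\le\eta\E W+\eta^2M^2/8$ for $W\in[0,M]$. Since $Q_h^t\in[0,M]$, it bounds the normaliser of the policy update, and yields
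\[
\ln\frac{\pi_{t+1,h}(a\mid s)}{\pi_{t,h}(a\mid s)}\ge\eta Y_h^t(s,a)-\frac{\eta^2M^2}{8}.
\]
The left sides sum over $t$ to at most $\ln A$. So for every $(h,s,a)$,
\begin{equation}\label{eq:hedge}
\sum_tY_h^t(s,a)\le\frac{\ln A}{\eta}+\frac{\eta M^2T}{8}\le M\sqrt{T\ln A}.
\end{equation}
Now take $\pi=\pi^\star$ in \eqref{eq:identity}, drop the non-negative residuals, and add over $j$ with weights $(1,\lambda_t)$:
\[
\text{(II)}\le\E_{\pi^\star}\sum_h\sum_tY_h^t(s_h,a_h)\le P:=(1+mB)H^2\sqrt{T\ln A}.
\]

\emph{Term} (III). This term vanishes if $B=0$. Otherwise, put $y_t=\alpha^t-\hat V_g^t\in[-2H,2H]^m$. Projection does not increase the distance to $\lambda$, so
\[
\|\lambda_{t+1}-\lambda\|_2^2\le\|\lambda_t-\lambda\|_2^2-2\beta(\lambda-\lambda_t)^\top y_t+4\beta^2mH^2.
\]
Telescoping gives $\text{(III)}\le B^2/(2\beta)+2\beta mH^2T=\tfrac52BH\sqrt{mT}=:D$.

\emph{Term} (IV). By \eqref{eq:threshold} and \eqref{eq:E1}, $\alpha_i^t-\alpha_i$ lies between $-(1-\sigma)\sum_h\zeta_h^t$ and $(1+\sigma)\sum_h\zeta_h^t$. Lemma \ref{lem:window} gives $\text{(IV)}\le(1+\sigma)mBZ+(1-\sigma)\|\lambda\|_1Z$.

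Adding the four bounds, we obtain
\begin{equation}\label{eq:master}
\Rr+\sum_t\lambda^\top(\alpha-V_g^{\pi_t})\le E+P+D+(1+\sigma)mBZ+\|\lambda\|_1\bigl(E+(1-\sigma)Z\bigr).
\end{equation}

\medskip\noindent\textbf{Step 3: Choice of $\lambda$.} The choice $\lambda=0$ gives
\begin{equation}\label{eq:reward}
\Rr\le E+P+D+(1+\sigma)mBZ.
\end{equation}
For the violation we may assume $\Rg>0$. Take $\lambda=Be_i$ for a constraint $i$ attaining $\Rg$. By Lemma \ref{lem:mix}, the left side of \eqref{eq:master} is $\Rr+B\Rg\ge(B-\rho)\Rg\ge B\Rg/2$. Therefore
\begin{equation}\label{eq:violation}
\Rg\le\frac2B(E+P+D)+2E+2\bigl((1+\sigma)m+1-\sigma\bigr)Z.
\end{equation}
Setting $\sigma=1$ and inserting the values of $E$, $P$, $D$ and $Z$ proves the theorem.
\end{proof}

\begin{remark}
With $B=2\rho$, Theorem \ref{thm:pes} implies \eqref{eq:printed-pes} as amended by (C1)--(C3). The reward bound also holds at the original radius $B=\rho$. No policy has to satisfy the pessimistic thresholds, so Assumption 2 of \cite{zuohe} is not needed.
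\end{remark}

\subsection{Reward Regret and Constraint Violation under Optimistic Thresholds}

\begin{theorem}[Optimistic thresholds; corrected form of Theorem 3 of \cite{zuohe}]\label{thm:opt}
Under Assumption \ref{asp}, with probability at least $1-\delta$, Algorithm \ref{alg} with $\sigma=-1$ satisfies
\begin{align*}
\Rr&\lesssim\sqrt{SAKH^4T}+(1+mB)H^2\sqrt T,\\
\Rg&\lesssim(1+1/B)\sqrt{SAKH^4T}+mH^2\sqrt T+H\sqrt{SAT/\gamma}.
\end{align*}
The first bound holds for any radius $B$, and the second for any positive $B\ge2\rho$.
\end{theorem}
\begin{proof}
Set $\sigma=-1$ in \eqref{eq:reward} and \eqref{eq:violation}.
\end{proof}

\begin{remark}
In \cite{zuohe}, $\rho'$ is described as the Slater gap for the optimistic thresholds, without a formula or an episode index. It enters their proof as the dual radius, which their algorithm sets to $\rho$, and we read \eqref{eq:printed-opt} accordingly. The distinction costs only a constant once the thresholds are accurate to within $\xi$. Lowering them by at most $\xi$ gives a margin in $[\xi,2\xi]$ and, by Lemma \ref{lem:mix} for a single policy, a reward gap in $[\rho\xi,2\rho\xi]$. The resulting Slater gap lies in $[\rho/2,2\rho]$.
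\end{remark}

\subsection{Safety-Performance Trade-Off}

Zuo and He also propose blending the two thresholds, and leave the analysis to the reader. Their blend is \eqref{eq:threshold} with $-1<\sigma<1$, so \eqref{eq:reward} and \eqref{eq:violation} cover it. Overestimating the thresholds costs at most $(1+\sigma)mBZ$ in reward. Underestimating them adds nothing to the reward bound and $2(1-\sigma)Z$ to the violation bound. These are upper bounds, and they do not show that pessimism reduces the actual violation.

\section{Conclusion}

After three necessary corrections, both guarantees for SPOT follow from one inequality. The unknown thresholds enter through a single term, whose size is fixed by the pigeonhole principle. The Slater condition is used once, to turn the played policies into a feasible mixture.

\appendix

\section{Necessity of the Corrections}\label{app:counter}

All three examples have $m=\gamma=1$. The first two have noiseless signals and $\delta=1/4$, and apply to both variants of SPOT.

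Assumption 2 of \cite{zuohe} asks that the pessimistic threshold exceed the true one by less than the Slater margin. It cannot be meant for every episode: the pessimistic threshold of episode $1$ is $H$, so no CMDP would satisfy it. By Lemma \ref{lem:window}, it holds in the first two examples after $o(T)$ episodes. The third example concerns only the optimistic variant.

\subsection{The Dual Radius: Correction (C1)}

The violation lemma quoted in \cite{zuohe} requires an optimal multiplier with $2\|\lambda^\star\|_1\le\rho$, while the Slater condition supplies only $\|\lambda^\star\|_1\le\rho$. We give a fixed CMDP on which the radius $B=\rho$ causes linear violation.

Let $S=H=K=1$, $A=2$ and $\epsilon=10^{-3}$. Action $1$ has reward $1$ and utility $0$, action $2$ has reward $0$ and utility $1$, and $\alpha=1-\epsilon$. The optimal reward is $\epsilon$, and action $2$ is a Slater policy with $\xi=\epsilon$. Hence $\rho=1$. Run SPOT with $B=1$, and put
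\[
x_t=\pi_t(2),\qquad u_t=\min\{1,\phi^t(1)\},\qquad v_t=\min\{1,\phi^t(2)\}.
\]
Then $Q^t(1)=1+\lambda_tu_t$ and $Q^t(2)=v_t+\lambda_t$. As $\lambda_t\le1$, we have $Y^t(1)\ge x_t(u_t-v_t)$. Also $\hat V_0^t-V_0^{\pi_t}=x_tv_t$. On the success event, \eqref{eq:hedge} and \eqref{eq:estimation} therefore give
\begin{equation}\label{eq:ex}
\sum_tx_tu_t\le2\sqrt{T\ln2}+5b\sqrt{2T}\le9b\sqrt T.
\end{equation}
By the Azuma--Hoeffding inequality, with probability $1-o(1)$ action $1$ is played at most $\sum_t(1-x_t)+\epsilon T$ times. Suppose that both events hold and that $\Rg\le\epsilon T$, that is, $\sum_t(1-x_t)\le2\epsilon T$. Then action $1$ is played at most $3\epsilon T$ times. Since $b=O(\sqrt{\ln T})$, for large $T$ every $u_t$ is at least $b/\sqrt{3\epsilon T}$. Now \eqref{eq:ex} gives $1-2\epsilon\le9\sqrt{3\epsilon}<1/2$, a contradiction. So $\Rg>T/1000$ with probability at least $3/4-o(1)$.

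\subsection{The Support Size and the Factor $1/\rho$: Corrections (C2) and (C3)}

Let $d$ be large. The states are the words of length $d$ over the actions $\{1,2,3\}$. Playing an action appends it to the word and deletes the first letter. Thus $S=3^d$, $A=3$ and $\mathcal N=1$. Take $H=d+1$, $T=S^2$ and $\xi=S^{-1/4}$.

At steps $h\le d$, all rewards, utilities and thresholds equal $1$. At step $H$ the threshold is $1-\xi$, and in every state the three actions have reward and utility
\[
(0,1),\qquad(1,1-\xi),\qquad(0,0).
\]
Ending with action $2$ is optimal, and ending with action $1$ has margin $\xi$. Hence $\rho=S^{1/4}$.

Use the original bonus, $K=S$, and any radius $B$. As long as no pair at step $H$ has more than $S$ visits, all bonuses at that step are at least $1$. Backward induction then gives $\hat Q_{j,h}^t\equiv H-h+1$, so the policy stays uniform. Under uniform play, each of the $3S$ final counts at step $H$ is binomial with mean $S/3$. By the Chernoff bound, all of them are at most $S$ with probability at least $1-3Se^{-S/3}$. With at least this probability, SPOT plays uniformly throughout, and
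\[
\Rr=\tfrac23S^2,\qquad\Rg=\tfrac13(1-2\xi)S^2.
\]
All four bounds in \eqref{eq:printed-pes} and \eqref{eq:printed-opt} are $\tO(S^{7/4})$ here, even after (C1) and (C3). So with the original bonus, $K$ cannot be replaced by $\mathcal N$ in the bounds.

After (C1) and (C2) we have $G=\tO(S^2)$, but $G/\rho+mH^2\sqrt{SAT/\gamma}$ is still $\tO(S^{7/4})$. So (C3) is needed too. The proof in \cite{zuohe} assumes that the pessimism of the thresholds outweighs the overestimate $\hat V_g^t-V_g^{\pi_t}$, and here it does not.

\subsection{The Number of Actions: Correction (C2)}

Let $S=H=K=1$, let every utility be $1$, and take $\alpha=0$ and $\pi^0=\pi^\star$. This is an unconstrained $A$-armed bandit with Slater gap $0$. For $T=A^2$ and $\delta=1/T$, \eqref{eq:printed-opt} would give expected reward regret $\tO(A)$. However, for every algorithm and all $T\ge A\ge2$, some Bernoulli bandit has expected regret $\Omega(\sqrt{AT})$ \cite[Theorem 5.1 and its proof]{auer}. Here that is $\Omega(A^{3/2})$, so the factor $A$ in (C2) is necessary for every algorithm.

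\end{document}
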